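\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\ep}{\epsilon}
\newcommand{\llb}{\llbracket}
\newcommand{\rrb}{\rrbracket}
\newcommand{\Tspec}{T_{\mathrm{spec}}}
\newcommand{\Tmode}{T_{\mathrm{mode}}}
\newcommand{\Ack}{\mathrm{Ack}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}
\newcommand{\NL}{\mathsf{NL}}
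\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\TOWER}{\mathsf{TOWER}}
\newcommand{\ACK}{\mathsf{ACKERMANN}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\new}{\mathsf{new}}

\title{Strong periodic D-detectability of switched affine systems with unknown initial state is decidable and Ackermann-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
We study discrete-time switched affine systems with hidden switching. The coefficients are rational, the initial state is completely unknown, and every step produces one exact observation. We prove that strong periodic D-detectability (SPDD) is decidable for these systems and is $\ACK$-complete. The specification may be any Boolean combination of rational affine equations, and no observability, invertibility, dwell-time or deadlock-freeness assumption is needed. The lower bound already holds for the question whether, under arbitrary switching, the outputs reveal the current mode at least once in every window of some fixed length. In state dimension $n\ge5$ the problem is hard for level $n-2$ of the fast-growing hierarchy and belongs to level $n+4$. In contrast, periodic detection of the whole state and non-periodic strong D-detectability can be verified in $\TOWER$. Hence no primitive recursive detector construction can verify SPDD. If transitions may also test disequalities, SPDD becomes undecidable, while periodic detection of the whole state stays in $\TOWER$.

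\section{Introduction}

\subsection{Background}

The state of a partially observed system often cannot be known at all times, and one settles for knowing it every now and then. \emph{Strong periodic detectability} (SPD) \cite{SLY07} requires that, along every trajectory, each time window of some fixed length contain an instant at which the past observations determine the current state. \emph{Strong periodic D-detectability} (SPDD) \cite{SL11} only requires certain specified pairs of states to be told apart at that instant.

Both notions were introduced for finite-state automata (FSAs). They are equally natural when the discrete events drive a continuous state, as in
\begin{equation}\label{eq:explicit}
x_i=A_{q_i}x_{i-1}+b_{q_i},\qquad y_i=C_{q_i}x_{i-1}+e_{q_i},\qquad i=1,2,\dots
\end{equation}
Here $x_0\in\R^n$ is unknown, the \emph{modes} $q_i$ are chosen arbitrarily from a finite set, and only the outputs $y_i$ are seen. A basic instance of SPDD is the following question.
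\begin{quote}
Is there $k$ such that, along every trajectory of \eqref{eq:explicit}, any $k$ consecutive instants include an instant $i$ at which $y_1,\dots,y_i$ determine $q_i$?
\end{quote}
A state estimate of \eqref{eq:explicit} is a finite union of affine subspaces. The number of these subspaces is unbounded, and their positions depend on real-valued outputs. So it is not clear that any algorithm answers the question. We show that one does, and that no primitive recursive one does.

We recall the complexity classes that we need (see \cite{Sch16}). Write $f^j$ for the $j$-th iterate of $f$, and let
\[
\Ack_1(x)=2x,\qquad \Ack_{d+1}(x)=\Ack_d^{\,x}(1).
\]
Thus $\Ack_2(x)=2^x$, and $\Ack_3(x)$ is a tower of $x$ twos. A function has \emph{level} $d$ if it is computable in time bounded by a fixed iterate of $\Ack_d$. The functions of level $2$ are the \emph{elementary} ones, and the functions of some finite level are the primitive recursive ones. For $d\ge3$, the class $\FF_d$ consists of the problems solvable in time $\Ack_d(p(x))$ on inputs of size $x$, for some $p$ of level $d-1$. Hardness for $\FF_d$ refers to many-one reductions of level $d-1$. One writes $\TOWER=\FF_3$. The class $\ACK$ is defined in the same way from $x\mapsto\Ack_x(x)$, with primitive recursive $p$ and primitive recursive reductions. No $\ACK$-hard problem is primitive recursive.

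\subsection{Literature review on verification of detectability}

\textbf{Results for finite-state automata}
Shu, Lin and Ying \cite{SLY07} verified detectability with the \emph{observer}, which records whole estimates. Shu and Lin \cite{SL11} showed that for SPD it suffices to record two states of the estimate, which gives the \emph{detector}. They also showed that the detector does not verify SPDD. For deadlock-free and divergence-free FSAs, verifying SPD is $\NL$-complete \cite{Mas18} and verifying SPDD is $\PSPACE$-complete \cite{BM21}. Zhang \cite{Zha21} removed the two assumptions from both upper bounds. He characterized the negations of the properties, lifted observer transitions backward to detector transitions, and simulated the detector by a self-composition in which one component may be overwritten by the other. That paper, which closes by asking how these tools are related, is our starting point.

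\textbf{Results for infinite-state systems}
Strong detectability is decidable for labeled Petri nets \cite{MY19}, for weighted automata over $(\mathbb{Q}^k,+)$ \cite{Zha22}, and for timed automata \cite{DZLY24}. Observability of switched and hybrid systems has a large literature, surveyed in \cite{DD16}. It is undecidable for classes that simulate Turing machines \cite{CvS04}. For switched linear systems, Babaali and Egerstedt proved that observability along all known switching sequences is decidable \cite{BE03}, and they studied several notions with hidden switching \cite{BE04}. Jungers, Kundu and Heemels \cite{JKH18} proved decidability results for linear systems whose data losses are constrained by an automaton. In algebra, Ovchinnikov, Pogudin and Scanlon \cite{OPS20} gave a tower-type bound on the length of partial solutions of an inconsistent system of difference equations.

These positive results on switched systems and difference equations follow a fixed number of trajectories. A violation of SPDD, however, may need a different pair of trajectories at each instant, and all these pairs must agree with one output sequence. To our knowledge, the decidability of SPDD for \eqref{eq:explicit} was not known, even for the question displayed above.

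\subsection{Contribution of the paper}

We work with \emph{switched affine systems} (SASs), which include \eqref{eq:explicit} and are defined in Section~\ref{sec:pre}. Their data are rational, all their states are initial, and each step yields an observation. Specifications are Boolean combinations of rational affine equations.
\begin{enumerate}
\item Verifying SPDD of SASs is decidable. It belongs to $\ACK$, and to $\FF_{n+4}$ in dimension $n$ (Theorem~\ref{thm:upper}).
\item The problem is $\ACK$-hard, and $\FF_{n-2}$-hard in dimension $n\ge5$, already for detecting the mode of \eqref{eq:explicit} (Theorem~\ref{thm:lower}). So, up to an additive constant, each continuous state variable costs one level of the fast-growing hierarchy.
\item SPD and strong D-detectability (SDD) of SASs can be verified in $\TOWER$ (Theorem~\ref{thm:tower}). It follows that no primitive recursive analogue of the detector verifies SPDD (Corollary~\ref{cor:nodetector}). If disequality tests are allowed, SPD stays in $\TOWER$, while SDD and SPDD become undecidable (Proposition~\ref{prop:undec}).
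\end{enumerate}
The first two items are the main result. Tab.~\ref{tab:results} compares our bounds with the finite-state case.

As in \cite{Zha21}, we verify the negation. The key step (Theorem~\ref{thm:window}) shows that if ambiguity can be sustained at all, then it can be sustained along observations for which a sliding window of fixed length already gives the exact estimate. Such observations form a finite-dimensional system, to which a pumping argument applies. For the lower bound, we store a stack of copies of one system inside the estimate of another system that has one more variable. Iterating this gives a clock that can run for an Ackermannian time, but that stops even if it is started from the set of all states.

Section~\ref{sec:pre} introduces the model, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conc} concludes.

\begin{table}[ht]
\centering\small
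\begin{tabular}{l|c|c|c}
\hline\hline
 & SDD & SPD & SPDD\\\hline
FSAs & $\NL$-complete$^*$ & $\NL$-complete & $\PSPACE$-complete\\
 & \cite{BM21} & \cite{Mas18,Zha21} & \cite{BM21,Zha21}\\\hline
SASs & in $\TOWER$ & in $\TOWER$ & $\ACK$-complete\\
 & (Thm.~\ref{thm:tower}) & (Thm.~\ref{thm:tower}) & (Thms.~\ref{thm:upper}, \ref{thm:lower})\\\hline
SASs with & undecidable & in $\TOWER$ & undecidable\\
disequality tests & (Prop.~\ref{prop:undec}) & (Thm.~\ref{thm:tower}) & (Prop.~\ref{prop:undec})\\\hline
\end{tabular}
\caption{Complexity of verification. The entry marked $^*$ is for deadlock-free and divergence-free FSAs.}
\label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:pre}

We write $\ep$ for the empty word, $|w|$ for the length of a word $w$, and $\llb i,j\rrb$ for $\{i,\dots,j\}$. A \emph{factor} of a word is a contiguous subword. The symbol $\subset$ allows equality.

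A \emph{formula} is built from affine equations with rational coefficients by Boolean connectives and quantifiers over $\R$. The order of $\R$ is not available. A subset of $\R^N$ is \emph{constructible} if a quantifier-free formula defines it. A \emph{cell} is an affine subspace from which finitely many affine subspaces have been removed. By disjunctive normal form, a Boolean combination of $j$ equations defines a union of at most $2^j$ cells. We use three standard facts.
\begin{enumerate}[(F1)]
\item If an affine subspace is covered by finitely many affine subspaces, then it lies in one of them.
\item Every formula can be turned into an equivalent quantifier-free one in elementary time. In particular, sentences can be decided in elementary time.
\item Consider a countable family of formulas in countably many real unknowns. If every finite subfamily has a solution, then the whole family has one.
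\end{enumerate}
For (F2), let $\varphi$ be quantifier-free, and write its equations that involve $x$ as $x=t_j$. Then $\exists x\,\varphi$ is the disjunction of the formulas $\varphi[t_j/x]$ and of $\varphi$ with all these equations set to false. Each such step increases the size polynomially. Fact (F3) holds because $\R$ is a $\mathbb{Q}$-vector space of uncountable dimension, and such a space is $\aleph_1$-saturated (see \cite{Mar02}).

A \emph{constructible system} is a tuple
\[
\Scal=(Q,T,\Sigma,n,m).
\]
Here $Q,\Sigma\subset\N$ are finite nonempty sets of \emph{modes} and \emph{labels}, $n$ is the \emph{dimension}, $m$ is the number of outputs, and $T$ is a finite nonempty set of \emph{transitions}. A transition is a tuple $(q,\sigma,R,q')$ with $q,q'\in Q$, $\sigma\in\Sigma$, and a constructible set $R\subset\R^n\times\R^m\times\R^n$. We call $\Scal$ a \emph{switched affine system} (SAS) if every $R$ is given by a conjunction of equations. So constructible systems are SASs extended by disequality tests.

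The sets of \emph{states} and \emph{observations} are
\[
X=Q\times\R^n\subset\R^{n+1},\qquad O=\Sigma\times\R^m\subset\R^{m+1}.
\]
We write $(q,x)\xrightarrow{(\sigma,y)}(q',x')$ if $(x,y,x')\in R$ for some $(q,\sigma,R,q')\in T$. A \emph{run} is a finite or infinite sequence $\xi_0\xrightarrow{o_1}\xi_1\xrightarrow{o_2}\cdots$ with arbitrary $\xi_0\in X$. It \emph{generates} $o_1o_2\dots$. A state may have no successor.

System \eqref{eq:explicit} is the SAS with a single label and one transition between any two modes, whose relation is given by the matrices of the target mode. We call such an SAS \emph{explicit}. General SASs also cover switching constrained by an automaton, partially observed events, and implicit dynamics. Unknown inputs are covered by projecting them out of $R$, and measured inputs by counting them as outputs.

For $E\subset X$ and $w\in O^*$, let $\delta(E,w)$ be the set of last states of the runs that start in $E$ and generate $w$. The \emph{current-state estimate} is $\Mt(w)=\delta(X,w)$. Since all states are initial,
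\begin{equation}\label{eq:mono}
\Mt(uv)=\delta(\Mt(u),v)\subset\Mt(v)\qquad\text{for all }u,v\in O^*.
\end{equation}

A \emph{specification} is a constructible set $\Tspec\subset X\times X$. A set $E\subset X$ is \emph{ambiguous} if $(E\times E)\cap\Tspec\ne\emptyset$. Supersets of ambiguous sets are ambiguous. We write $\Tmode$ for the specification that consists of all pairs of states with different modes.

The size $|\Scal|$ is the length of a description of the system and its specification, and is at least $\max\{n,m,|T|,2\}$. Note that ``$\xi\in\Mt(o_1\dots o_L)$'' is expressed by a formula in $\xi,o_1,\dots,o_L$ of size polynomial in $|\Scal|+L$.

\section{Main results}\label{sec:main}

\subsection{Preliminary results}

The following definitions are those of \cite{SL11,Zha21}, stated for our model.

\begin{definition}[SDD]
A constructible system is \emph{strongly D-detectable} with respect to $\Tspec$ if there is $k$ such that, whenever an infinite run generates $o_1o_2\dots$, none of the sets $\Mt(o_1\dots o_i)$ with $i>k$ is ambiguous.
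\end{definition}

\begin{definition}[SPDD and SPD]
A constructible system is \emph{strongly periodically D-detectable} with respect to $\Tspec$ if there is $k\ge1$, called a \emph{period}, with the following property. Whenever an infinite run generates $o_1o_2\dots$, for every $i\ge0$ there is $j\in\llb i,i+k-1\rrb$ such that $\Mt(o_1\dots o_j)$ is not ambiguous. The system is \emph{strongly periodically detectable} if this holds for $\Tspec=\{(\xi,\eta)\in X\times X\mid\xi\ne\eta\}$.
\end{definition}

Call $w\in O^*$ \emph{persistent} if $\Mt(u)$ is ambiguous for every nonempty prefix $u$ of $w$. By \eqref{eq:mono}, factors of persistent words are persistent.

\begin{proposition}\label{prop:neg}
For a constructible system $\Scal$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\Scal$ is not strongly periodically D-detectable.
\item There are persistent words of every length.
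\item Some infinite run generates a sequence all of whose prefixes are persistent.
\end{enumerate}
Moreover, if there is no persistent word of length $K$, then $K+1$ is a period.
\end{proposition}

\begin{proof}
If $K+1$ is not a period, then along some run the estimates at some instants $i,\dots,i+K$ are all ambiguous. By \eqref{eq:mono}, $o_{i+1}\dots o_{i+K}$ is persistent. This proves the last claim and (i)$\Rightarrow$(ii).

Assume (ii). For $i\ge1$ consider the formula ``$\xi_{i-1}\xrightarrow{o_i}\xi_i$, and $\Mt(o_1\dots o_i)$ is ambiguous''. Ambiguous sets are nonempty, so every persistent word is generated by a run. Hence any finitely many of these formulas have a common solution, and (F3) gives (iii). Clearly (iii) implies (i).
\end{proof}

Thus deadlocks need no separate treatment. Also, SPDD is equivalent to the apparently weaker requirement that every infinite run have at least one unambiguous estimate at a positive instant.

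A \emph{chain of length $L$} of a relation $D\subset\R^N\times\R^N$ is a sequence of $L+1$ points in which every two consecutive points are related by $D$. For $s\ge 1$ put
\[
\beta_0=1,\qquad\beta_{r+1}=\beta_r(s^{\beta_r}+1),\qquad\beta(N,s)=\beta_{2N+1}.
\]
Since $x(x^x+1)\le\Ack_2^3(x)$ for $x\ge2$, induction gives $\beta_r\le\Ack_3(s+2+3r)$. Hence
\begin{equation}\label{eq:beta}
\beta(N,s)\le\Ack_3(s+6N+5).
\end{equation}
The next proposition adapts the dimension-and-pigeonhole argument of \cite{BE03}. For polynomial equations over $\mathbb{C}$, a statement of type (i) is proved in \cite[Corollary 3.2]{OPS20}. We give a direct proof of the version we need.

\begin{proposition}\label{prop:pump}
Let $D\subset\R^N\times\R^N$ be a union of at most $s$ cells, and suppose that $D$ has a chain of length $\beta(N,s)$.
\begin{enumerate}[(i)]
\item $D$ has chains of every length.
\item If all the cells are affine subspaces, then $D$ has chains of every length with the same last point as the given chain. The same holds for the first point.
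\end{enumerate}
\end{proposition}

\begin{proof}
Regard the cells as letters, and let $w$ be a word of cells that the given chain follows. A \emph{relaxed chain} along a word $u$ is a sequence of points whose steps lie in the affine subspaces from which the cells of $u$ were obtained. Let $P(u)$ and $F(u)$ be the sets of last and of first points of relaxed chains along $u$, with $P(\ep)=F(\ep)=\R^N$. For factors of $w$, these are nonempty affine subspaces. We always have $P(u'u)\subset P(u)$ and $F(uu')\subset F(u)$.

We claim that $w$ has a factor $uzv$ such that
\begin{equation}\label{eq:loop}
z\ne\ep,\qquad P(uz)=P(u),\qquad F(zv)=F(v).
\end{equation}
Suppose not. We show by induction that every factor of length $\beta_r$ can be written as $uv$ with $\dim P(u)+\dim F(v)\le2N-r$. This is trivial for $r=0$ and absurd for $r=2N+1$.

Cut a factor of length $\beta_{r+1}$ into $s^{\beta_r}+1$ pieces of length $\beta_r$. Two pieces are equal, so the factor is $w_1uvw_2uvw_3$, where $|uv|=\beta_r$ and $\dim P(u)+\dim F(v)\le2N-r$. Put $z=vw_2u$. Then $P(uz)\subset P(u)$ and $F(zv)\subset F(v)$, and by assumption one inclusion is strict. If the first is strict, split the factor as $(w_1uz)(vw_3)$. Otherwise split it as $(w_1u)(zvw_3)$. In both cases the sum of the dimensions is at most $2N-r-1$. The claim follows.

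By \eqref{eq:loop} and induction, $P(uz^i)=P(u)$ and $F(z^iv)=F(v)$ for all $i$. Let $\zeta$ be the part of the given chain along $z$. It starts in $P(u)$ and ends in $P(uz)\cap F(v)$.

(i) Fix $M\ge1$. The relaxed chains along $z^M$ form an affine space $V$. For each $i\in\llb1,M\rrb$, some element of $V$ coincides with $\zeta$ on the $i$-th copy of $z$, because $\zeta$ starts in $P(uz^{i-1})$ and ends in $F(z^{M-i}v)$. Now $\zeta$ avoids the subspaces removed from its cells. So, for each step and each subspace removed from the cell of that step, the elements of $V$ that fall into it form a proper, possibly empty, affine subspace of $V$. By (F1), some element of $V$ avoids them all. It is a chain of length at least $M$.

(ii) Here relaxed chains are chains. The last point of $\zeta$ lies in $P(uz^M)$ for every $M$. So the part of the given chain before this point can be replaced by an arbitrarily long one, and suffixes give all lengths. For the first point, apply this to the inverse relation.
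\end{proof}

\subsection{Verifying strong periodic detectability and strong D-detectability}

We first treat the properties for which a bounded number of runs is enough. Define a relation $D_{\mathrm{det}}$ on $X\times X$ by relating $(\xi,\eta)$ to $(\xi',\eta')$ if $\xi\ne\eta$, $\xi'\ne\eta'$, and there is $o\in O$ with
\[
\xi\xrightarrow{o}\xi'\qquad\text{and}\qquad\bigl(\eta\xrightarrow{o}\eta'\ \text{ or }\ \xi\xrightarrow{o}\eta'\bigr).
\]
This is the detector, presented as a self-composition with overwriting in the manner of \cite{Zha21}. The backward construction in the next proof also comes from that paper.

\begin{theorem}\label{thm:tower}
Verifying SPD of constructible systems belongs to $\TOWER$. Verifying SDD of SASs belongs to $\TOWER$.
\end{theorem}

\begin{proof}
\emph{SPD.} The observations along a chain of $D_{\mathrm{det}}$ form a persistent word, because by induction both components of the current pair lie in the current estimate.

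Conversely, let $o_1\dots o_L$ be persistent, let $\xi_0,\dots,\xi_L$ be a run that generates it, and put $E_i=\Mt(o_1\dots o_i)$. Choose $\eta_L\in E_L\setminus\{\xi_L\}$. Given $\eta_i\in E_i\setminus\{\xi_i\}$ with $i\ge2$, take $\eta\in E_{i-1}$ with $\eta\xrightarrow{o_i}\eta_i$. If $\eta\ne\xi_{i-1}$, put $\eta_{i-1}=\eta$. Otherwise let $\eta_{i-1}$ be any element of $E_{i-1}\setminus\{\xi_{i-1}\}$. The pairs $(\xi_i,\eta_i)$ form a chain of length $L-1$.

By Proposition~\ref{prop:neg}, SPD therefore fails if and only if $D_{\mathrm{det}}$ has chains of every length. By (F2), $D_{\mathrm{det}}$ is a union of at most $s$ cells, with $s$ elementary in $|\Scal|$. By Proposition~\ref{prop:pump}(i), it suffices to decide the sentence ``there is a chain of length $\beta(2n+2,s)$''. By \eqref{eq:beta} and (F2), this can be done in $\TOWER$.

\emph{SDD.} Let $X_j$ be the set of states at which a run of length $j$ starts. The one-step relation on states is a union of at most $|T|$ affine subspaces. So Proposition~\ref{prop:pump}(ii) gives $X_j=X_{j+1}$ for $j=\beta(n+1,|T|)$. Every state of this set has a successor in it. Hence it equals the set $X_\infty$ of states at which an infinite run starts.

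Relate two triples of states if one observation leads from each component of the first to the corresponding component of the second. This relation is a union of at most $|T|^3$ affine subspaces. By definition, SDD fails if and only if arbitrarily long chains end in $\Tspec\times X_\infty$. By Proposition~\ref{prop:pump}(ii), this happens if and only if a chain of length $\beta(3n+3,|T|^3)$ ends there. This is again a sentence that can be decided in $\TOWER$.
\end{proof}

\subsection{Verifying strong periodic D-detectability}

The backward construction fails for a general specification, since the predecessors of a pair in $\Tspec$ need not form such a pair. We have to work with whole estimates. Throughout this subsection, $\Scal$ is an SAS.

For $L\ge1$, the \emph{$L$-window observer} $D_L$ is the following relation on $O^L\subset\R^{L(m+1)}$. It relates $o_0\dots o_{L-1}$ to $o_1\dots o_L$ if
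\begin{equation}\label{eq:window}
\Mt(o_0o_1\dots o_L)=\Mt(o_1\dots o_L)\quad\text{and this set is ambiguous.}
\end{equation}
In words, the window may slide only if dropping its oldest observation loses no information. We identify a chain of length $M$ of $D_L$ with a word of length $L+M$.

\begin{proposition}\label{prop:sound}
If $D_L$ has a chain of length $M$, then there is a persistent word of length $M$.
\end{proposition}

\begin{proof}
Let $o_1\dots o_{L+M}$ be the chain. We show that $\Mt(o_1\dots o_i)=\Mt(o_{i-L+1}\dots o_i)$ for $i\in\llb L,L+M\rrb$. This is trivial for $i=L$. If it holds for $i$, then applying $\delta(\cdot,o_{i+1})$ and using \eqref{eq:window} gives
\[
\Mt(o_1\dots o_{i+1})=\Mt(o_{i-L+1}\dots o_{i+1})=\Mt(o_{i-L+2}\dots o_{i+1}).
\]
So $\Mt(o_1\dots o_i)$ is ambiguous for all $i>L$. By \eqref{eq:mono}, $o_{L+1}\dots o_{L+M}$ is persistent.
\end{proof}

\begin{example}
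Take one mode, $n=1$, and no outputs. Label $0$ has the transition $x'=0$. Label $1$ has the two transitions $x'=0$ and $x'=x+1$. Then $\Mt(01^j)=\{0,\dots,j\}$ and $\Mt(1^j)=\R$, where we omit the mode. So estimates have unboundedly many pieces, and no window gives the exact estimate along all runs. A converse of Proposition~\ref{prop:sound} must therefore select suitable observations.
\end{example}

Let $E\subset X$ be a finite union of affine subspaces. Its \emph{components} are the maximal affine subspaces contained in $E$. By (F1), they occur in every representation of $E$ as such a union. The \emph{rank} of $E$ is
\[
\rk E=(c_n,\dots,c_0)\in\N^{n+1},
\]
where $c_i$ is the number of components of dimension $i$. We order ranks lexicographically, which is a well-order. The following property is standard.

\begin{proposition}\label{prop:rank}
If $E'\subsetneq E\subset X$ are finite unions of affine subspaces, then $\rk E'<\rk E$.
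\end{proposition}

\begin{proof}
Let $i$ be the largest dimension in which the two sets of components differ. An $i$-dimensional component $V$ of $E'$ lies in a component $U$ of $E$. If $\dim U>i$, then $U$ is also a component of $E'$, which contradicts the maximality of $V$. So $U=V$. Hence the $i$-dimensional components of $E'$ form a proper subset of those of $E$.
\end{proof}

For $u\ne\ep$, each sequence of $|u|$ transitions contributes at most one affine subspace to $\Mt(u)$. So $\rk\Mt(u)$ is defined, and its entries are at most $|T|^{|u|}$. This is where we use that $\Scal$ is an SAS. If there is a persistent word of length $L\ge1$, put
\begin{equation}\label{eq:alpha}
\alpha(L)=\max_{\substack{w\text{ persistent}\\|w|=L}}\ \ \min_{\substack{u\text{ prefix of }w\\u\ne\ep}}\ \rk\Mt(u).
\end{equation}
The maximum exists because only finitely many ranks occur. The entries of $\alpha(L)$ are at most $|T|^L$.

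\begin{proposition}\label{prop:descent}
Let $K>L\ge1$, and suppose that there is a persistent word of length $K$. Then $\alpha(K)<\alpha(L)$, or $D_L$ has a chain of length $K-L$.
\end{proposition}

\begin{proof}
Assume $\alpha(K)\ge\alpha(L)$, and let $w=o_1\dots o_K$ attain the maximum in \eqref{eq:alpha}. The estimate of every nonempty prefix of $w$ then has rank at least $\alpha(L)$. We show that $w$ is a chain of $D_L$.

Fix $i\in\llb1,K-L\rrb$ and put $v=o_{i+1}\dots o_{i+L}$. This word is persistent and has length $L$. So $v=uu'$ for some $u\ne\ep$ with $\rk\Mt(u)\le\alpha(L)$. By \eqref{eq:mono},
\[
\Mt(o_1\dots o_iu)\subset\Mt(o_iu)\subset\Mt(u).
\]
The first set has rank at least $\alpha(L)$, so all three are equal by Proposition~\ref{prop:rank}. Applying $\delta(\cdot,u')$ gives $\Mt(o_iv)=\Mt(v)$. This set is ambiguous because $v$ is persistent. Hence \eqref{eq:window} holds.
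\end{proof}

\begin{theorem}\label{thm:window}
An SAS is not strongly periodically D-detectable if and only if, for some $L$, its $L$-window observer has chains of every length.
\end{theorem}

\begin{proof}
``if'': This follows from Propositions~\ref{prop:sound} and~\ref{prop:neg}.

``only if'': By Proposition~\ref{prop:neg}, $\alpha(L)$ is defined for all $L\ge1$. Choose $L$ for which it is least, and apply Proposition~\ref{prop:descent} to every $K>L$.
\end{proof}

Decidability already follows. For $L=1,2,\dots$, test whether there is no persistent word of length $L$, and test whether $D_L$ has chains of every length. Both tests are effective, by (F2) and Proposition~\ref{prop:pump}, and one of them eventually succeeds.

To bound the complexity we need a simple case of the length function theorems of \cite{FFSS11}. We include its proof.

\begin{proposition}\label{prop:length}
Let $c\ge5$, $h=\Ack_3^c$, and $d,x\ge1$. Let $\alpha_0>\dots>\alpha_{l-1}$ be lexicographically decreasing in $\N^d$, and let the entries of each $\alpha_r$ be at most $h^r(x)$. Then $h^l(x)\le\Ack_{d+3}(3cx)$.
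\end{proposition}

\begin{proof}
Put $H_0=h$ and $H_{d+1}(x)=H_d^{x+1}(x)$. We first show $h^l(x)\le H_d(x)$ by induction on $d\ge0$. For $d=0$ we have $l\le1$. In $\N^{d+1}$, the sequence splits into at most $x+1$ segments on which the first coordinate is constant. If a segment starts at index $r$ and has $l'$ terms, then the induction hypothesis gives $h^{r+l'}(x)\le H_d(h^r(x))$. Composing these bounds gives $h^l(x)\le H_{d+1}(x)$.

Next suppose that $H_d\le\Ack_{d+3}^c$ on positive integers, as is the case for $d=0$. Since $x\le\Ack_{d+3}^x(1)$,
\[
H_{d+1}(x)\le\Ack_{d+3}^{c(x+1)+x}(1)\le\Ack_{d+4}(3cx)\le\Ack_{d+4}^c(x).
\]
The last step uses $3cx\le2^{c-1}x\le\Ack_{d+4}^{c-1}(x)$. By induction, these inequalities hold for all $d\ge0$.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that an SAS $\Scal$ of dimension $n$ is strongly periodically D-detectable if and only if it has no persistent word of length
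\[
K=\Ack_{n+4}\bigl(3c\,\Ack_3^c(|\Scal|)\bigr).
\]
In that case $K+1$ is a period. Verifying SPDD of SASs belongs to $\ACK$, and to $\FF_{n+4}$ for each fixed $n$.
\end{theorem}

\begin{proof}
For $L\ge|\Scal|$, the relation $D_L$ is defined by a formula of size polynomial in $L$. By (F2), it is a union of at most $s(L)$ cells, where $s$ is a fixed elementary function. By \eqref{eq:beta}, there is an absolute constant $c\ge5$ such that $h=\Ack_3^c$ satisfies
\[
h(L)\ge L+\beta\bigl(L(m+1),s(L)\bigr)\quad\text{and}\quad h(L)\ge|T|^L\qquad\text{for all }L\ge|\Scal|.
\]

Assume that SPDD holds, and put $L_r=h^r(|\Scal|)$. By Proposition~\ref{prop:neg}, there is a least $l$ such that no persistent word has length $L_l$. By Theorem~\ref{thm:window} and Proposition~\ref{prop:pump}(i), $D_{L_r}$ has no chain of length $L_{r+1}-L_r$. So Proposition~\ref{prop:descent} gives
\[
\alpha(L_0)>\alpha(L_1)>\dots>\alpha(L_{l-1}).
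\]
The entries of $\alpha(L_r)$ are at most $|T|^{L_r}\le h^r(L_1)$. Proposition~\ref{prop:length} with $d=n+1$ and $x=L_1$ yields $L_l\le h^l(L_1)\le K$. Hence there is no persistent word of length $K$. The converse and the claim about the period are part of Proposition~\ref{prop:neg}.

The existence of a persistent word of length $K$ is a sentence of size polynomial in $K$. By (F2), it is decided in time elementary in $K$. An elementary function of $\Ack_{n+4}(x)$ is at most $\Ack_{n+4}(x+c')$ for a constant $c'$ independent of $n$. This gives both complexity bounds.
\end{proof}

\subsection{Hardness of verifying strong periodic D-detectability}

Our reduction gives a computation an Ackermannian budget, as do the known lower bounds for lossy counter machines \cite{Sch10}. The difficulty here is that the system cannot be initialized. The budget must run out even if the estimate starts as the whole state space.

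A \emph{clock of order $d$} is a nondeterministic finite automaton over $\{\tau\}\cup\Gamma_d$, where $\Gamma_d=\{a_0,\dots,a_d\}$, equipped with $d$ real registers. Each transition has a \emph{guard}, which is a conjunction of rational affine equations, and a rational affine \emph{update}. Some locations are \emph{initial}, and some transitions with a letter in $\Gamma_d$ are \emph{accepting}. A run may start at any location with any register values. It is \emph{initialized} if it starts at an initial location with all registers zero. It is \emph{accepting} if its last transition is.

A \emph{block of width $j$} is a word $\tau^ja$ with $a\in\Gamma_d$. A sequence of blocks $B_1\dots B_l$ is \emph{admissible} if each prefix $B_1\dots B_i$ with $i\ge1$ has an accepting run. It is \emph{proper} if these runs can be chosen initialized. Different prefixes may use different runs. Any consecutive blocks of an admissible sequence form an admissible sequence.

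\begin{proposition}\label{prop:clock}
For every $d\ge0$ one can construct, in time elementary in $d$, a clock $\Ccal_d$ of order $d$ such that the following hold for every $N\ge0$.
\begin{enumerate}[(i)]
\item There is a finite bound $G_d(N)$ on the number of blocks of an admissible sequence whose widths are at most $N$.
\item There is a nonempty proper sequence whose widths are at most $N$ and whose first block has width $0$. If $d\ge1$, it can be chosen with at least $\Ack_d(N)$ blocks.
\end{enumerate}
\end{proposition}

\begin{proof}
The clock $\Ccal_0$ has two locations and a single transition. This transition reads $a_0$, is accepting, and leads from the initial location to the other one. The only nonempty admissible sequence is $a_0$, and it is proper.

\emph{Construction of $\Ccal_{d+1}$.}
Write $\diamond$ for the new letter $a_{d+1}$, and add one register $r$. The locations are $\up$, $\down$, $\new$, and the pairs $(p,s)$, where $p$ is a location of $\Ccal_d$ and $s\in\llb1,4\rrb$ is a \emph{phase}. The initial locations are $\up$ and the pairs $(p,1)$ with $p$ initial. The transitions are listed in Tab.~\ref{tab:clock}. To \emph{execute} a transition of $\Ccal_d$ means to impose its guard and its update on the old registers. The accepting transitions are the one in row 11, and those in row 4 that execute an accepting transition.

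\begin{table}[ht]
\centering\small
\begin{tabular}{r|l|c|c|l|l}
\hline\hline
 & from & letter & guard & action & to\\\hline
1 & $(p,s)$ & $\tau$ & & $r:=r-1$ & $(p,s)$\\
2 & $(p,s)$ & $\tau$ & $r=0$ & $r:=1$ & $(p,s+1)$\\
3 & $(p,s+1)$ & $\tau$ & & $r:=r+1$ & $(p,s+1)$\\
4 & $(p,1)$ & $a$ & $r=0$ & execute an $a$-transition $p\to p'$ & $(p',3)$\\
5 & $(p,2)$ & $a$ & & execute a $\tau$-transition $p\to p'$ & $(p',3)$\\
6 & $(p,3)$ & $\diamond$ & $r=0$ & & $(p,1)$\\
7 & $(p,4)$ & $\diamond$ & & & $(p,1)$\\\hline
8 & $\up$ & $\tau$ & & $r:=r+1$ & $\up$\\
9 & $\up$ & $a$ & & & $\down$\\
10 & $\down$ & $\tau$ & & $r:=r-1$ & $\down$\\
11 & $\down$ & $\diamond$ & $r=0$ & & $\up$\\\hline
12 & $\up$ & $a$ & & $r:=1$ & $\new$\\
13 & $\new$ & $\tau$ & & $r:=r+1$ & $\new$\\
14 & $\new$ & $\diamond$ & & set the old registers to $0$ & $(p,1)$, $p$ initial\\\hline
\end{tabular}
\caption{Transitions of $\Ccal_{d+1}$, where $s\in\{1,3\}$ and $a\in\Gamma_d$.}
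\label{tab:clock}
\end{table}

For $a\in\Gamma_d$, call the pair of blocks
\[
[j,a]=\tau^j\,a\,\tau^j\diamond
\]
an \emph{instruction of height $j$}. A run that is in phase $1$ with $r=i$ between two instructions should be viewed as copy number $i$ of $\Ccal_d$. The construction has three properties.
\begin{enumerate}[(a)]
\item After reading $\diamond$, a run is at $\up$ or in phase $1$. No run reads two letters of $\Gamma_d$ without a $\diamond$ between them.
\item From $(p,1)$ with $r=i$, the block $\tau^ja$ can be read only if $i\in\llb0,j\rrb$. If $i=j$, it executes an $a$-transition of $\Ccal_d$. If $i<j$, it executes a $\tau$-transition. Any enabled transition of that kind may be chosen. The run can then read $\tau^j\diamond$, and it necessarily ends in phase $1$ with $r=i$.
\item From $\up$, the instruction $[j,a]$ leads either to $\up$, or to a location $(p,1)$ with $p$ initial, old registers zero, and $r=j+1$. If $r=0$ at the start, then all these outcomes are possible, and the first ends with an accepting transition and $r=0$.
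\end{enumerate}
Properties (a) and (c) are read off the table. For (b), observe that within each block the register must count down to $0$, and then counts up for the rest of the block. So the first block changes $i$ to $j-i$, and the second changes $j-i$ back to $i$. The first block ends by row 4 if $i=j$, and by row 5 if $i<j$.

Thus $[j,a]$ makes copy $j$ read $a$, makes the copies below $j$ read $\tau$, deletes all other copies, and creates a fresh copy $j+1$.

\emph{Proof of (i).}
Consider an admissible sequence with widths at most $N$. If it contains no $\diamond$, then it has at most one block, by (a). Otherwise take an accepting run on the prefix that ends at the last $\diamond$. It ends by row 11, so it stays in $\{\up,\down\}$ throughout. Hence the part after the first $\diamond$, up to and including the last $\diamond$, is a sequence of instructions. By (a), at most three blocks lie outside this part. So it suffices to bound admissible sequences of instructions.

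We show, by downward induction on $J\le N+1$, that an admissible sequence of instructions with heights in $\llb J,N\rrb$ has at most $\theta_J$ instructions, for some finite $\theta_J$. Take $\theta_{N+1}=0$. For $J\le N$, a sequence without height $J$ has at most $\theta_{J+1}$ instructions. Any other sequence has the form
\[
V_0\,[J,a^{(0)}]\,V_1\,[J,a^{(1)}]\cdots V_l\,[J,a^{(l)}]\,V_{l+1},
\]
where each $V_i$ consists of $g_i\le\theta_{J+1}$ instructions of height greater than $J$.

Fix $i\in\llb1,l\rrb$, and take an accepting run on the prefix that ends at the displayed letter $a^{(i)}$. By (a) and (b), the run is in phase $1$ with $r=J$ when that instruction begins. Follow it backward, one instruction at a time, to the end of $[J,a^{(0)}]$. By (a), each instruction on the way begins at $\up$ or in phase $1$. It cannot begin at $\up$, because by (c) it would then end with $r>J$. So it begins in phase $1$, and with $r=J$ by (b).

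By (b) again, this part of the run executes an accepting run of $\Ccal_d$ on $\tau^{g_1}a^{(1)}\cdots\tau^{g_i}a^{(i)}$. As $i$ was arbitrary, $\tau^{g_1}a^{(1)}\cdots\tau^{g_l}a^{(l)}$ is admissible for $\Ccal_d$. Hence $l\le G_d(\theta_{J+1})$, and we may take
\[
\theta_J=\bigl(G_d(\theta_{J+1})+2\bigr)(\theta_{J+1}+1),\qquad G_{d+1}(N)=2\theta_0+3.
\]

\emph{Proof of (ii).}
We define sequences of instructions $W_{N+1},W_N,\dots,W_0$, and write $\lambda_j$ for the number of instructions of $W_j$. Let $W_{N+1}=\ep$. Given $W_{j+1}$, take the proper sequence $\tau^{g_1}a^{(1)}\cdots\tau^{g_l}a^{(l)}$ of $\Ccal_d$ that (ii) provides for the width bound $\lambda_{j+1}$. Recall that $g_1=0$. Let $V_i$ consist of the first $g_i$ instructions of $W_{j+1}$, and put
\begin{equation}\label{eq:W}
W_j=[j,a^{(1)}]\,V_2\,[j,a^{(2)}]\cdots V_l\,[j,a^{(l)}]\,W_{j+1}.
\end{equation}
The widths in $W_0$ are at most $N$, and the first is $0$.

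We check that $W_0$ is proper. By (c), every prefix that ends in $\diamond$ has an initialized accepting run within $\{\up,\down\}$. Now consider a prefix that ends at the $\Gamma_d$-letter of an instruction of height $j$. This instruction is one of the instructions $[j,a^{(i)}]$ displayed in \eqref{eq:W}, within some possibly truncated occurrence of $W_j$. If $j=0$, this occurrence is $W_0$ itself. If $j>0$, it directly follows an instruction of height $j-1$.

In both cases, an initialized run can be at $(p,1)$ when the occurrence begins, with $r=j$, old registers zero, and any initial $p$. For $j>0$ this follows from (c). By (b), the run can go on to execute an initialized accepting run of $\Ccal_d$ on $\tau^{g_1}a^{(1)}\cdots\tau^{g_i}a^{(i)}$. It then accepts the given prefix.

Finally, $W_0$ has $2\lambda_0$ blocks. If $d=0$, then $\lambda_0=N+1$, so $2\lambda_0\ge\Ack_1(N)$. If $d\ge1$, then $\lambda_N\ge1$ and $\lambda_j\ge\Ack_d(\lambda_{j+1})$, so $\lambda_0\ge\Ack_d^N(1)=\Ack_{d+1}(N)$.
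\end{proof}

\begin{example}
For $\Ccal_1$ the construction gives $W_0=[0,a_0][1,a_0]\cdots[N,a_0]$. Each copy of $\Ccal_0$ acts once, and the next copy is created when it does. The widths of the blocks are $0,0,1,1,\dots,N,N$. In $\Ccal_2$, widths of this form prescribe how many higher instructions separate consecutive instructions of one height. This gives $\lambda_j\ge2\lambda_{j+1}$, and hence exponential length.
\end{example}

Next we turn automata of this kind into systems of the form \eqref{eq:explicit}. A \emph{program} is defined like a clock, but over an arbitrary finite alphabet of positive integers, and any of its transitions may be accepting. Its runs also start anywhere. A word is \emph{always accepted} if each of its nonempty prefixes has an accepting run.

\begin{proposition}\label{prop:compile}
From a program $\Pcal$ with $d$ registers one can construct in polynomial time an explicit SAS of dimension $d+2$ with the following properties for the specification $\Tmode$. If $\Pcal$ always accepts a word of length $l$, then there is a persistent word of length $2l$. If there is a persistent word of length $2l+1$, then $\Pcal$ always accepts a word of length $l$.
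\end{proposition}

\begin{proof}
Number the locations of $\Pcal$. The continuous state is $(x,\kappa,\varphi)\in\R^d\times\R\times\R$, where $\kappa$ stores a location and $\varphi$ is a flag. Each mode has a \emph{tag}, an affine \emph{test vector}, and an update.
\begin{itemize}
\item Consider a transition of $\Pcal$ from $p$ to $p'$ with letter $\sigma$, guard $g(x)=0$, and update $f$. It yields \emph{two} modes. Both have tag $\sigma$ and test vector $(g(x),\kappa-p,\varphi)$. Both set $x:=f(x)$ and $\kappa:=p'$. They set $\varphi:=1$ if the transition is accepting, and $\varphi:=2$ otherwise.
\item Two further modes $\mathsf{pass}$ and $\mathsf{check}$ have tag $0$. They set $\varphi:=0$ and keep $x$ and $\kappa$. Their test vectors are $0$ and $\varphi-1$, respectively.
\end{itemize}
The first output coordinate is the tag of the active mode. The other coordinates are divided into groups, one for each mode. The active mode writes its test vector into its own group, and zeros into all other groups. This defines an explicit SAS.

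A nonzero test vector reveals the mode. So in a persistent word every output is a tag followed by zeros, and we identify it with that tag. A run generates such outputs only if all its test vectors vanish.

Two nonzero tags cannot be consecutive in a persistent word, since the first leaves $\varphi\ne0$. Two zero tags cannot be consecutive either, since the first leaves $\varphi=0$ and the second then identifies the mode $\mathsf{pass}$. Hence a persistent word of length $2l+1$ has a persistent factor $\sigma_10\sigma_20\dots\sigma_l0$ with all $\sigma_i\ne0$. For each $i$, some run that generates $\sigma_10\dots\sigma_i0$ ends in mode $\mathsf{check}$. Its test vectors vanish, so it describes an accepting run of $\Pcal$ on $\sigma_1\dots\sigma_i$. Thus $\sigma_1\dots\sigma_l$ is always accepted.

Conversely, let $\sigma_1\dots\sigma_l$ be always accepted. Simulate an accepting run on $\sigma_1\dots\sigma_i$, starting with $\varphi=0$ and using $\mathsf{pass}$ between its transitions. Both modes of the last transition are then possible after $\sigma_10\dots\sigma_i$. Both $\mathsf{pass}$ and $\mathsf{check}$ are possible after $\sigma_10\dots\sigma_i0$. So $\sigma_10\dots\sigma_l0$ is persistent.
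\end{proof}

\begin{theorem}\label{thm:lower}
Verifying SPDD of explicit SASs with respect to $\Tmode$ is $\ACK$-hard, and it is $\FF_{n-2}$-hard for each fixed dimension $n\ge5$. Moreover, for all $n\ge5$ and $N\ge1$ there is an explicit SAS of dimension $n$, of size elementary in $n+N$, that is strongly periodically D-detectable with respect to $\Tmode$ and whose least period exceeds $\Ack_{n-2}(N)$.
\end{theorem}

\begin{proof}
An instance of the modified Post correspondence problem is a finite list of pairs $(\mu_i,\nu_i)$, $i=0,1,\dots$, of words over $\{1,2\}$. A \emph{solution of length $l\ge0$} is a sequence $i_1,\dots,i_l$ with
\[
\mu_0\mu_{i_1}\cdots\mu_{i_l}=\nu_0\nu_{i_1}\cdots\nu_{i_l}.
\]
We add the pair $(\ep,\ep)$, so that solutions can be padded. Let $\val$ read a word as a number in base $3$. This map is injective on $\{1,2\}^*$.

Given an instance, $d\ge3$ and $N\ge1$, we build a program $\Pcal$ with $d$ registers. Its locations are those of $\Ccal_d$ and a new location $\pi$. Its letters, suitably numbered, are $\#$ and the pairs $(B,i)$, where $B$ is a block of width at most $N$ and $i$ is an index of the instance. It has the following transitions.
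\begin{itemize}
\item For each path of $\Ccal_d$ that reads $B$, and each $i$, there is a transition with letter $(B,i)$ that performs the whole path. Its guard and update are obtained by composition, so they are affine. It is accepting if the last transition of the path is.
\item For each $(B,i)$ there is a non-accepting loop at $\pi$ with no guard. It sets $x_1:=3^{|\mu_i|}x_1+\val(\mu_i)$ and $x_2:=3^{|\nu_i|}x_2+\val(\nu_i)$.
\item The transitions with letter $\#$ leave $\pi$, have guard $x_1=x_2$, and are accepting. One of them returns to $\pi$ and sets $(x_1,x_2):=(\val(\mu_0),\val(\nu_0))$. The others lead to the initial locations of $\Ccal_d$ and set all registers to $0$.
\end{itemize}
Let $\Scal$ be the explicit SAS of dimension $d+2$ given by Proposition~\ref{prop:compile}. It is computable in time elementary in $d$, $N$ and the size of the instance. By Propositions~\ref{prop:compile} and~\ref{prop:neg}, $\Scal$ satisfies SPDD if and only if the always accepted words of $\Pcal$ have bounded length.

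\emph{If the instance has no solution, then $\Scal$ satisfies SPDD.} The location $\pi$ is entered only from $\pi$. So a run that ends by reading $\#$ is at $\pi$ until its last step. If it has read an earlier $\#$, then the indices between its last two letters $\#$ form a solution. Hence an always accepted word contains at most one $\#$. An accepting run that ends with a letter $(B,i)$ stays within $\Ccal_d$ from the last $\#$ on, or from the start if there is no $\#$. So the blocks of each $\#$-free factor form an admissible sequence. By Proposition~\ref{prop:clock}(i), the word has length at most $2G_d(N)+1$.

\emph{If the instance has a solution of length at most $\Ack_d(N)$, then $\Scal$ violates SPDD.} Take the proper sequence $B_1\dots B_l$ of Proposition~\ref{prop:clock}(ii), and pad the solution to $i_1,\dots,i_l$. Every power of the word $(B_1,i_1)\cdots(B_l,i_l)\#$ is always accepted. Indeed, for a prefix that ends in $\#$, start at $\pi$ with $(x_1,x_2)=(\val(\mu_0),\val(\nu_0))$ and stay at $\pi$. For any other prefix, do the same until its last $\#$, move to $\Ccal_d$ on that letter, and follow an initialized accepting run. If the prefix contains no $\#$, start directly in $\Ccal_d$.

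Now let $\mathcal{L}\in\FF_d$ be decided by a deterministic Turing machine in time $\Ack_d(p(|z|))$ on input $z$, with $p$ of level $d-1$. Convert it into a one-tape machine that accepts if $z\notin\mathcal{L}$ and runs forever otherwise. The standard reduction \cite[Section 5.2]{Sip06} produces in polynomial time an instance that has a solution if and only if this machine accepts $z$. In that case there is a solution whose length is polynomial in $|z|$ and the running time.

Since $\Ack_d(x+1)\ge2^{\Ack_d(x)}$ for $d\ge3$, this length is at most $\Ack_d(N)$ for $N=p(|z|)+|z|+c'$, where $c'\ge3$ depends only on the machine. Hence $z\in\mathcal{L}$ if and only if $\Scal$ satisfies SPDD. The reduction has level $d-1$, which proves $\FF_d$-hardness in dimension $d+2$. For $\mathcal{L}\in\ACK$, the function $p$ is primitive recursive, and the same argument with $d=N$ gives a primitive recursive reduction.

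For the last claim, take $d=n-2$ and a fixed instance without a solution. Then $\Scal$ satisfies SPDD. By Propositions~\ref{prop:clock}(ii) and~\ref{prop:compile}, it has a persistent word of length at least $\Ack_d(N)$. Every finite run of an explicit SAS extends to an infinite one, so every period exceeds this length.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together show that verifying SPDD of SASs is $\ACK$-complete. They also limit what any variant of the detector can do.

\begin{corollary}\label{cor:nodetector}
No primitive recursive procedure assigns to every explicit SAS a constructible relation $D$, of any dimension, such that SPDD with respect to $\Tmode$ fails exactly when $D$ has chains of every length.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:pump}(i), \eqref{eq:beta} and (F2), such a procedure would make the problem primitive recursive. This contradicts Theorem~\ref{thm:lower}.
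\end{proof}

For instance, SPDD cannot be verified in this way by a detector that tracks $p(|\Scal|)$ states instead of two, for any primitive recursive $p$. For an FSA, a linear $p$ is enough, since one can track the entire estimate.

\subsection{Limits of decidability}

We finally show that two features of SASs are needed for decidability: the absence of disequality tests, and the unknown initial state. For a prescribed set $X_0$ of initial states, the definitions are read with runs starting in $X_0$ and with $\Mt(w)=\delta(X_0,w)$. A related undecidability result for difference equations with an inequation appears in \cite{PSW20}.

\begin{proposition}\label{prop:undec}
SDD and SPDD are undecidable for constructible systems. SPD, and hence SPDD, is undecidable for SASs with one prescribed initial state.
\end{proposition}

\begin{proof}
Take a deterministic two-counter machine with initial configuration $\xi_*$. Let its counters range over $\R$, with tests $x=0$ and $x\ne0$. This does not change the computation from $\xi_*$. Let $\Scal$ have one label and no outputs, and let its steps be the reversed steps of the machine. Add an isolated mode $q_\circ$ with the loop $x'=x$, and put $\Tspec=\{(\xi_*,(q_\circ,0))\}$. The estimate after $k$ observations is ambiguous if and only if the machine makes at least $k$ steps from $\xi_*$. So each of SDD and SPDD holds if and only if the machine halts.

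For the second claim, take an instance of the modified Post correspondence problem. Start in a mode $\pi$ with $(x_1,x_2)=(\val(\mu_0),\val(\nu_0))$. For each index $i$, a loop with its own label and output $0$ updates $(x_1,x_2)$ as in the proof of Theorem~\ref{thm:lower}. Two transitions with a common label $\#$, and with outputs $x_1-x_2$ and $0$, lead from $\pi$ to two new modes. Each new mode has a loop with label $\#$ and output $0$. All transitions labeled $\#$ keep $x$ unchanged. The state is known at all times unless $\pi$ is left with $x_1=x_2$. In that case it is never known again. So SPD holds if and only if the instance has no solution.
\end{proof}

\section{Conclusion}\label{sec:conc}

For switched affine systems with rational data and unknown initial state, we proved that strong periodic D-detectability is decidable and $\ACK$-complete. In dimension $n\ge5$ it is $\FF_{n-2}$-hard and belongs to $\FF_{n+4}$. The hardness already appears in periodic detection of the mode under arbitrary switching.

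The results also separate the tools compared in \cite{Zha21}. For SASs, the detector and the concurrent composition both give primitive recursive algorithms, while the problem that needs the observer has none. With disequality tests, the detector still decides SPD, but SDD and SPDD are undecidable.

We have not determined the exact level for a fixed dimension. Our lower bound also uses a number of outputs that grows with the input, and it would be interesting to know the complexity with a single output.

\end{document}
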